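\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}
\newcommand{\X}{\mathcal X}
\newcommand{\CC}{\mathcal C}
\newcommand{\KK}{\mathcal K}
\newcommand{\nn}{\mathbf n}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\td}{tr.deg}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{open}{Open Problem}[section]

\title[Critical lengths for the Gear--Grimshaw system]{The Least Number of Boundary Controls that Rules Out Critical Lengths for the Gear--Grimshaw System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 35Q53, 93B05. Secondary: 93B07, 12H05}
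\keywords{Gear--Grimshaw system, exact boundary controllability, critical lengths, Ax--Schanuel theorem}

\begin{document}

\begin{abstract}
We consider the Gear--Grimshaw system of two Korteweg--de Vries equations on an interval, with Colin--Ghidaglia boundary conditions and positive definite dispersion. Gallego, Pazoto and Rivas controlled it with four boundary inputs and asked whether three or fewer can suffice with no further restriction on the coefficients. We exhibit three triples of inputs that give exact controllability of the linearized system, and local exact controllability of the full system, for all coefficients, lengths and times. For the linearized system, no two inputs have this property. Neither do the three inputs of a single equation, which was the configuration proposed with the question: we construct genuinely coupled systems for which they have a critical length. Such examples are necessarily rare. Using the Ax--Schanuel theorem, we prove that for almost all coefficients any two inputs at the right endpoint give controllability for every length.
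\end{abstract}
\maketitle

\section{Introduction}

Two long internal waves interacting in a stratified fluid are described, according to Gear and Grimshaw \cite{GeGr}, by the system
\begin{equation}\label{kdv}
\begin{cases}
u_t+uu_x+u_{xxx}+av_{xxx}+a_1vv_x+a_2(uv)_x=0,\\
cv_t+rv_x+vv_x+abu_{xxx}+v_{xxx}+a_2buu_x+a_1b(uv)_x=0.
\end{cases}
\end{equation}
The coefficients are real, and we make the usual assumption
\begin{equation}\label{coef}
b>0,\qquad c>0,\qquad a^2b<1.
\end{equation}
We pose \eqref{kdv} on $(0,T)\times(0,L)$ with boundary conditions of Colin--Ghidaglia type \cite{CG}:
\begin{equation}\label{inputs}
\begin{cases}
u(t,0)=h_0(t),\quad u_x(t,L)=h_1(t),\quad u_{xx}(t,L)=h_2(t),\\
v(t,0)=g_0(t),\quad v_x(t,L)=g_1(t),\quad v_{xx}(t,L)=g_2(t),
\end{cases}
\end{equation}
where $h_j,g_j\in H^{\frac{1-j}{3}}(0,T)$. A \emph{configuration} is a subset $\CC$ of these six inputs. Its elements are the controls, and the other inputs are set to zero. We call $h_1,h_2,g_1,g_2$ the \emph{right} controls. Our subject is the following question.

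\medskip
{\it How many controls are needed if controllability is to hold for all lengths and all coefficients?}
\medskip

\begin{definition}
The linearization of \eqref{kdv}--\eqref{inputs} at zero is {\bf exactly controllable} by $\CC$ in time $T$ if the controls of $\CC$ can steer any state of $\X:=(L^2(0,L))^2$ to any other in time $T$. The full system is {\bf locally exactly controllable} if this holds for initial and final states in a neighborhood of zero. Given the coefficients, $L$ is a {\bf critical length} for $\CC$ if the linearized system is not exactly controllable by $\CC$ in any time. The configuration $\CC$ is {\bf universal} if it has no critical length whenever \eqref{coef} holds, $a\ne0$ and $r\neq0$.
\end{definition}

Critical lengths were discovered by Rosier \cite{Ros} for the KdV equation. For one KdV equation with boundary conditions as in \eqref{inputs}, Cerpa, Rivas and Zhang \cite{CRZ} showed that each right control has critical lengths when used alone, and that any two controls remove them. One of their critical sets had been found by Glass and Guerrero \cite{GlGu}, and it was later described completely by Nguyen \cite{Ng}.

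With other boundary conditions, system \eqref{kdv} was controlled with four inputs by Micu, Ortega and Pazoto \cite{MOP}, and with two inputs, for small $L$ and large $T$, by Cerpa and Pazoto \cite{CP}. Further configurations, some with restrictions on $L$, are studied in \cite{CGP1,CGP2}. For critical lengths of the KdV--KdV Boussinesq system and of KdV networks, see \cite{CPR,CPS}.

The work closest to this one is that of Gallego, Pazoto and Rivas \cite{GPR}. They treat \eqref{kdv}--\eqref{inputs}, for every $L$, with the configurations
\begin{equation}\label{four}
\{h_0,h_1,h_2,g_1\},\quad\{h_1,g_0,g_1,g_2\},\quad\{h_0,h_1,g_0,g_1\},\quad\{h_1,h_2,g_1,g_2\}.
\end{equation}
They also state a result for $\{h_0,g_0,h_1\}$ and $\{h_0,g_0,g_1\}$ under a smallness condition on a trace constant. In their last section they ask whether three or fewer controls suffice without such a condition, and they propose $\{h_0,h_1,h_2\}$ as a candidate.

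Our first theorem answers the question affirmatively.

\begin{theorem}\label{thmA}
Assume \eqref{coef}, and let $r\in\R$ and $L,T>0$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\CC$ is $\{g_0,h_1,g_1\}$, $\{g_0,h_2,g_1\}$ or $\{g_0,h_2,g_2\}$;
\item[(ii)] $\CC$ is $\{h_1,h_2,g_1\}$ or $\{h_1,h_2,g_2\}$, and $a\neq0$;
\item[(iii)] $\CC$ is $\{g_0,h_1,g_2\}$, and $r\ge0$;
\item[(iv)] $\CC$ is $\{h_1,g_1\}$ or $\{h_2,g_2\}$, and $r\le0$.
\end{enumerate}
Then the linearized system is exactly controllable, and \eqref{kdv}--\eqref{inputs} is locally exactly controllable, by $\CC$ in time $T$.
\end{theorem}

The second theorem shows that the proposed candidate has critical lengths, and that so does every pair of right controls.

\begin{theorem}\label{thmB}
Let $b>0$ and $r>0$. Let $\CC$ be $\{g_0,g_1,g_2\}$, or let it consist of $h_0$ and any two right controls. Then there are positive numbers $a_n,c_n,L_n$ with
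$$a_n^2b<1,\qquad a_n^2b\to1,\qquad c_n\to0,\qquad L_n\to L_*\in(0,\infty),$$
such that $L_n$ is a critical length for $\CC$ when $(a,c)=(a_n,c_n)$.
\end{theorem}

\begin{corollary}\label{cor}
The least number of controls in a universal configuration is three.
\end{corollary}

The third theorem shows that these counterexamples require exceptional coefficients.

\begin{theorem}\label{thmC}
There are a countable union $\mathcal E\subset\R^2$ of points and real analytic arcs, and a countable set $\mathcal D\subset\R^3$, with the following property. Assume \eqref{coef}, $a\ne0$ and $r\ne0$, and let $\CC$ contain at least two right controls. Then the conclusions of Theorem \ref{thmA} hold
\begin{enumerate}
\item[(i)] for all $L,T>0$, if $(a^2b,c)\notin\mathcal E$;
\item[(ii)] for all $T>0$, if $\CC$ has at least three elements and $(a^2b,c,rL^2)\notin\mathcal D$.
\end{enumerate}
\end{theorem}

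Thus one KdV equation with one right control has critical lengths, whereas almost every Gear--Grimshaw system with two right controls has none. For $\{h_0,h_1,h_2\}$, Theorems \ref{thmB} and \ref{thmC} show that the set of critical triples $(a^2b,c,rL^2)$ with $ar\ne0$ is countably infinite.

When $a\neq0$, Theorem \ref{thmA} removes one control from each configuration in \eqref{four}. The condition $a\ne0$ is needed in (ii), and also for the first configuration in \eqref{four}. Indeed, for $a=0$ the linearized equation for $v$ is a scalar equation with one control, which has critical lengths when $r>0$ \cite{CRZ}. We also note that the two conditional triples of \cite{GPR} contain only one right control. By Proposition \ref{oneright} below, they never give exact controllability of the linearized system.

As in \cite{Ros,GPR}, the proofs begin with a reduction to an overdetermined eigenvalue problem. For Theorem \ref{thmA} we do not analyze a transcendental equation, as is done with the Lambert function in \cite{GPR}. We apply the energy identity to primitives and to combinations of derivatives of an eigenfunction, and obtain incompatible signs for the real part of the eigenvalue. The examples of Theorem \ref{thmB} are singular perturbations of scalar critical modes of the kind found in \cite{GlGu,CRZ}. Theorem \ref{thmC} rests on the functional transcendence theorem of Ax \cite{Ax}. All the negative results concern the linearized system.

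Section \ref{sec2} recalls well-posedness and duality. Section \ref{sec3} deals with observability and contains the three main arguments. The theorems are deduced in Section \ref{sec4}, and Section \ref{sec5} lists what remains open. Two auxiliary proofs are given in the Appendix.

\section{Well-posedness}\label{sec2}

Put $\kappa=a\sqrt b\in(-1,1)$, $\sigma=(1-\kappa^2)^{-1}$ and
$$M=\begin{pmatrix}1&0\\0&c\end{pmatrix},\qquad K=\begin{pmatrix}1&\kappa\\ \kappa&1\end{pmatrix},\qquad R=\begin{pmatrix}0&0\\0&r\end{pmatrix}.$$
The matrices $M$ and $K$ are positive definite. We write $e_1,e_2$ for the standard basis of $\C^2$. In the linear theory we complexify $\X$, which does not affect controllability, and use the inner product $(U,V)=\int_0^LV^*MU\,dx$, with norm $\|\cdot\|$.

\subsection{The linear system}
With $U=(\sqrt b\,u,v)$ and $H_j=(\sqrt b\,h_j,g_j)$, the linearized system with a source $f$ reads
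\begin{equation}\label{lin}
\begin{cases}
MU_t+KU_{xxx}+RU_x=Mf,\qquad U(0,\cdot)=U_0,\\
U(t,0)=H_0,\quad U_x(t,L)=H_1,\quad U_{xx}(t,L)=H_2.
\end{cases}
\end{equation}
The next statement is \cite[Propositions 2.2 and 2.3]{GPR}, where it is derived from the scalar theory of \cite{CRZ}. The source is included by Duhamel's formula.

\begin{proposition}\label{wp}
For $U_0\in\X$, $f\in L^1(0,T;\X)$ and $H_j\in(H^{\frac{1-j}3}(0,T))^2$, problem \eqref{lin} has a unique solution in $X_T:=C([0,T];\X)\cap L^2(0,T;(H^1(0,L))^2)$. The solution is a bounded linear function of these data.
\end{proposition}

The homogeneous problem defines a $C_0$-semigroup $S(t)$, generated by $A=-M^{-1}(K\partial_x^3+R\partial_x)$ on $\{U\in(H^3)^2:U(0)=U'(L)=U''(L)=0\}$. By Proposition \ref{wp} and the Aubin--Lions lemma, $U_0\mapsto S(\cdot)U_0$ is compact from $\X$ to $L^2(0,t;\X)$. Since $\|S(t)U_0\|\le C_t\|S(\cdot)U_0\|_{L^2(0,t;\X)}$, the operator $S(t)$ is compact for $t>0$.

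\subsection{The adjoint system}
We have $A^*=M^{-1}(K\partial_x^3+R\partial_x)$, and $D(A^*)$ consists of the functions $\Phi=(\varphi,\psi)\in(H^3(0,L))^2$ such that
\begin{equation}\label{bc}
\Phi(0)=\Phi'(0)=0,\qquad K\Phi''(L)+R\Phi(L)=0.
\end{equation}
The \emph{traces} of $\Phi$ are the components of
$$p=K\Phi''(0),\qquad q=K\Phi'(L),\qquad s=K\Phi(L).$$
For $\Phi_T\in D(A^*)$ let $\Phi(t)=S^*(T-t)\Phi_T$, so that $M\Phi_t+K\Phi_{xxx}+R\Phi_x=0$. If $U$ solves \eqref{lin} with $f=0$, integration by parts and density give
\begin{equation}\label{dual}
(U(T),\Phi_T)-(U_0,S^*(T)\Phi_T)=\langle H_0,p\rangle+\langle H_1,q\rangle-\langle H_2,s\rangle,
\end{equation}
where the brackets denote duality on $(0,T)$. By Proposition \ref{wp},
\begin{equation}\label{hidden}
\|p\|_{H^{-1/3}(0,T)}+\|q\|_{L^2(0,T)}+\|s\|_{H^{1/3}(0,T)}\le C\|\Phi_T\|,
\end{equation}
so the traces are defined for all $\Phi_T\in\X$. Identity \eqref{dual} matches controls with traces:
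$$(h_0,g_0)\leftrightarrow(p_1,p_2),\qquad(h_1,g_1)\leftrightarrow(q_1,q_2),\qquad(h_2,g_2)\leftrightarrow(s_1,s_2).$$
The traces matched with the elements of $\CC$ are called \emph{observed}, and the others \emph{free}.

The maps $\Phi_T\mapsto\Phi\in L^2(0,T;\X)$ and $\Phi_T\mapsto s\in (L^2(0,T))^2$ are compact, by the compactness of $S^*(t)$ and by \eqref{hidden}. Below, $\KK$ denotes a compact operator from $\X$ to a Banach space, which may change from line to line. Multiplying the energy identity $\frac d{dt}\|\Phi\|^2=q^*K^{-1}q+r|\psi(t,L)|^2$ by $t^2$ and integrating, we obtain
\begin{equation}\label{energy}
\|\Phi_T\|\le C\|tq\|_{L^2(0,T)}+\|\KK\Phi_T\|.
\end{equation}

To use $h_2$ and $g_2$ we need a matrix version of the familiar Dirichlet-to-Neumann relation for the Airy equation on a half-line. Let
$$\Omega=M^{1/2}\big(M^{1/2}K^{-1}M^{1/2}\big)^{1/3}M^{-1/2},\qquad\text{so that}\quad\Omega^3K=M,$$
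where the cube root is the positive definite one. The diagonal entries of $\Omega$ are positive. If $a\ne0$, its off-diagonal entries are nonzero, because the cube of a diagonal matrix is diagonal.

\begin{lemma}\label{dtn}
There is a bounded operator $\Lambda:H^{1/3}(0,T)\to L^2(0,T)$ such that $\Phi_T\mapsto tq-\Omega(\Lambda s_1,\Lambda s_2)$ is compact from $\X$ to $(L^2(0,T))^2$.
\end{lemma}

The proof is in the Appendix.

\section{Observability Properties}\label{sec3}

Let $O_\CC\Phi_T$ be the list of observed traces, with the norms in \eqref{hidden}. We study the inequality
\begin{equation}\label{obs}
\|\Phi_T\|\le C\|O_\CC\Phi_T\|\qquad\text{for all }\Phi_T\in\X.
\end{equation}
An \emph{eigenfunction} is a nonzero solution $\Phi$ of
\begin{equation}\label{ode}
\lambda M\Phi+K\Phi'''+R\Phi'=0,\qquad\lambda\in\C,
\end{equation}
that satisfies \eqref{bc}. It is \emph{invisible} for $\CC$ if its observed traces vanish. Uniqueness for the Cauchy problem shows that every eigenfunction satisfies
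\begin{equation}\label{nonzero}
p\neq0,\qquad(q,s)\ne0,\qquad\lambda\ne0.
\end{equation}
For the last assertion, note that $\lambda=0$ would give $K\Phi''+R\Phi\equiv0$ with $\Phi(0)=\Phi'(0)=0$.

\begin{proposition}\label{reduction}
Let $L,T>0$. Suppose that $\CC$ contains two right controls, which act on different unknowns if $a=0$. Then \eqref{obs} holds if and only if no eigenfunction is invisible for $\CC$.
\end{proposition}

\begin{proof}
An invisible eigenfunction, taken as $\Phi_T$, violates \eqref{obs}. For the converse we first show that
\begin{equation}\label{fred}
\|\Phi_T\|\le C\|O_\CC\Phi_T\|+\|\KK\Phi_T\|.
\end{equation}
If $q_1$ and $q_2$ are observed, this is \eqref{energy}. If $s_1$ and $s_2$ are observed, we combine \eqref{energy} with Lemma \ref{dtn}. If $q_i$ and $s_j$ are observed, then $\Omega_{i,3-j}\neq0$. The $i$-th component of Lemma \ref{dtn} then bounds $\Lambda s_{3-j}$ by the right-hand side of \eqref{fred}, and we conclude as before.

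By \eqref{fred}, the kernel $N_T$ of $O_\CC$ has finite dimension for each $T$, and \eqref{obs} holds as soon as $N_T=\{0\}$. We finish with the argument of \cite[Lemma 3.4]{Ros}. The space $N_T$ consists of the states whose orbit under $S^*$ has zero observed traces on $(0,T)$, so it decreases with $T$. Choose $T_1<T_2$ in $(T/2,T)$ with $N_{T_1}=N_{T_2}$. For $0\le t\le T_2-T_1$ we have $S^*(t)N_{T_2}\subset N_{T_1}=N_{T_2}$, so $N_{T_2}$ is invariant. If $N_T\ne\{0\}$, then $N_{T_2}\neq\{0\}$, and this space contains an eigenvector of $A^*$. That eigenvector is invisible.
\end{proof}

\subsection{Case A: Configurations without critical lengths}

\begin{proposition}\label{propA}
In each case of Theorem \ref{thmA}, no eigenfunction is invisible.
\end{proposition}

\begin{proof}
For any solution $F$ of \eqref{ode}, regardless of boundary conditions, set
$$B_F=(F')^*KF'-2\re(F^*KF'')-F^*RF.$$
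Then $B_F'=-2\re F^*(KF'''+RF')=2(\re\lambda)F^*MF$. Therefore
\begin{equation}\label{flux}
2\re\lambda\,\|F\|^2=B_F(L)-B_F(0).
\end{equation}
At a point where $F=0$ we have $B_F=(F')^*KF'$. At a point where $KF''+RF=0$ we have $B_F=(F')^*KF'+F^*RF$.

Suppose that $\Phi$ is an invisible eigenfunction. Taking $F=\Phi$ gives
\begin{equation}\label{I0}
2\re\lambda\,\|\Phi\|^2=q^*K^{-1}q+r|\psi(L)|^2.
\end{equation}

\smallskip
\noindent\textbf{Cases (i) and (iii).} Here $p_2=0$, so $p_1\ne0$. Define
$$\Phi_1=-\lambda^{-1}M^{-1}(K\Phi''+R\Phi),\qquad\Phi_2=-\lambda^{-1}M^{-1}(K\Phi'+R\Phi_1).$$
Then $\Phi_1'=\Phi$ and $\Phi_2'=\Phi_1$, and both functions solve \eqref{ode}. Their boundary values are
$$\Phi_1(0)=-\lambda^{-1}p_1e_1,\qquad\Phi_1(L)=0,\qquad\Phi_2(0)=0,\qquad\Phi_2(L)=-\lambda^{-1}M^{-1}q.$$
Hence \eqref{flux} yields
\begin{align}
2\re\lambda\,\|\Phi_1\|^2&=s^*K^{-1}s,\label{I1}\\
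2|\lambda|^2\re\lambda\,\|\Phi_2\|^2&=2\re(\lambda q^*M^{-1}s)-rc^{-2}|q_2|^2-|p_1|^2.\label{I2}
\end{align}
For $\{g_0,h_2,g_2\}$ we have $s=0$. Then \eqref{I1} gives $\re\lambda=0$, and \eqref{I0} gives $q=0$, contrary to \eqref{nonzero}. In the other three cases $\bar q_1s_1=\bar q_2s_2=0$ and $r|q_2|^2\ge0$. So \eqref{I2} gives $\re\lambda<0$, while \eqref{I1} gives $\re\lambda\ge0$.

\smallskip
\noindent\textbf{Case (iv).} For $\{h_2,g_2\}$ we have $\Phi(L)=\Phi''(L)=0$ and $q\ne0$, so $\re\lambda>0$ by \eqref{I0}. On the other hand, \eqref{flux} with $F=\Phi'$ gives
$$2\re\lambda\,\|\Phi'\|^2=r|\psi'(L)|^2-p^*K^{-1}p<0.$$
For $\{h_1,g_1\}$ we have $\Phi'(L)=0$ and $\Phi(L)\ne0$, so $\re\lambda\le0$ by \eqref{I0}. Multiplying \eqref{ode} by $\bar\lambda(\Phi')^*$ and integrating, we get
$$2\re\lambda\int_0^L\big((\Phi'')^*K\Phi''-r|\psi'|^2\big)dx=\Phi(L)^*M\Phi(L)>0.$$
The integral is nonnegative, so this is a contradiction.

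\smallskip
\noindent\textbf{Case (ii).} By (iv) we may assume $r>0$. Let $y=K^{-1}e_2=\sigma(-\kappa,1)$, and let $G$ be the solution of \eqref{ode} with $G(L)=G'(L)=0$ and $G''(L)=y$. Since $K^{-1}Ry=r\sigma y$, the equation gives, at $x=L$,
$$G'''=0,\qquad G^{(4)}=-r\sigma y,\qquad G^{(5)}=-\lambda K^{-1}My,\qquad G^{(6)}=r^2\sigma^2y.$$
Comparing Cauchy data at $L$ and normalizing $\Phi$, we find that
$$\Phi=G''\ \text{ for }\{h_1,h_2,g_1\},\qquad\Phi=G'\ \text{ for }\{h_1,h_2,g_2\}.$$
The right-hand side of \eqref{I0} is $r\sigma^2$ in the first case and $\sigma$ in the second. Thus $\re\lambda>0$.

Now put $\mu=\lambda\sigma(\kappa^2+c)$ and
$$F=G^{(5)}+r\sigma G'''+\mu G'',\qquad V=\Phi'''+r\sigma\Phi'+\mu\Phi.$$
Since $K^{-1}My=\sigma^2(-\kappa(1+c),\kappa^2+c)$, we have
$$F(L)=\lambda\sigma\kappa\,e_1,\qquad F'(L)=0,\qquad(KF''+RF)(L)=-\lambda M(G^{(4)}+r\sigma G''+\mu G')(L)=0.$$
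So $B_F(L)=0$, and $F\not\equiv0$ because $\kappa\neq0$. By \eqref{bc} and \eqref{ode} we have $\Phi'''(0)=0$, so $V(0)=0$. In the first case $F=V$, and $F(0)=0$. In the second case $F=V'$, and $(KF''+RF)(0)=-\lambda MV(0)=0$. Either way $B_F(0)\ge0$. Then \eqref{flux} gives $\re\lambda\le0$, a contradiction.
\end{proof}

\subsection{Case B: Construction of critical lengths}

The change of variable $x\mapsto x/L$ replaces $(L,r,\lambda)$ by $(1,rL^2,\lambda L^3)$ and preserves invisibility. We take $L=1$ until the end of Section \ref{sec3}.

The characteristic polynomial of \eqref{ode} is
\begin{equation}\label{P}
P(z)=(z^3+\lambda)(z^3+rz+c\lambda)-\kappa^2z^6.
\end{equation}
Thus $\sigma P=z^6+\Pi_4z^4+\Pi_3z^3+\Pi_1z+\Pi_0$ has no terms of degree $5$ or $2$. If $r\lambda\ne0$, the parameters are recovered from
\begin{equation}\label{recover}
\lambda=\frac{\Pi_1}{\Pi_4},\qquad\sigma=\frac{\Pi_3}\lambda-\frac{\Pi_0}{\lambda^2},\qquad c=\frac{\Pi_0}{\sigma\lambda^2},\qquad r=\frac{\Pi_4}\sigma.
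\end{equation}
Conversely, take a real polynomial of this form for which \eqref{recover} gives $\lambda,c,r>0$ and $\sigma>1$. It equals $\sigma P$ for these parameters, with $\kappa=\sqrt{1-1/\sigma}\in(0,1)$.

The next lemma is Rosier's Fourier criterion \cite{Ros} for the present system; compare \cite[Lemma 3.2]{GPR}. Put $\nn(z)=(-\kappa z^3,z^3+\lambda)$, and let a dot denote the bilinear product on $\C^2$.

\begin{lemma}\label{roots}
Let $\kappa\lambda\neq0$. The traces of an eigenfunction satisfy
\begin{equation}\label{exp}
e^z\,\nn(z)\cdot p=\nn(z)\cdot(zq+z^2s)\qquad\text{at every root $z$ of }P.
\end{equation}
Conversely, if $P$ has six distinct roots, $p\ne0$ and \eqref{exp} holds, then $p,q,s$ are the traces of an eigenfunction. Both statements remain true for complex $\kappa,c,r$ with $\kappa^2\ne1$.
\end{lemma}

\begin{proof}
We have $(\lambda M+z^3K+zR)\nn(z)=P(z)e_2$. Let $\Phi$ solve \eqref{ode}, put $Y=K\Phi''+R\Phi$, and let $P(z)=0$. By differentiation, $e^{-zx}\nn(z)\cdot(Y+zK\Phi'+z^2K\Phi)$ is independent of $x$. This proves \eqref{exp}.

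For the converse, solve \eqref{ode} with $\Phi(0)=\Phi'(0)=0$ and $K\Phi''(0)=p$. The polynomial
$$\nn(z)\cdot\big(Y(1)+z(K\Phi'(1)-q)+z^2(K\Phi(1)-s)\big)$$
has degree at most five and six zeros, so it vanishes identically. The six polynomials $z^j\nn_i(z)$, with $0\le j\le2$ and $i=1,2$, are linearly independent. Hence $Y(1)=0$, $K\Phi'(1)=q$ and $K\Phi(1)=s$.
\end{proof}

\begin{proposition}\label{propB}
Let $\CC$ be as in Theorem \ref{thmB}. There are $\kappa_n\in(0,1)$ and $c_n,r_n>0$, with $\kappa_n\to1$, $c_n\to0$ and $r_n\to r_*>0$, for each of which some eigenfunction is invisible for $\CC$.
\end{proposition}

\begin{proof}
We choose the roots of $P$ first and read off the coefficients at the end. Three roots will stay bounded, one will be a large negative number $-m$, and two will be conjugate, with modulus $\rho$ exponentially large in $m$. Until Step 5, $\CC$ consists of $h_0$ and two right controls.

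\smallskip
\noindent\textbf{Step 1: The equations.} For $w_0\in\R$ and $w_+=\overline{w_-}\in\C$, write
\begin{gather*}
(z-w_0)(z-w_+)(z-w_-)=z^3+\omega_2z^2+\omega_1z+\omega_0,\\
Q(z)=(z+m)(z^3+\omega_2z^2+\omega_1z+\omega_0),\qquad\Pi(z)=(z^2-Q_3z+\rho^2)Q(z).
\end{gather*}
Here $Q_j$ and $\Pi_j$ denote the coefficients of $z^j$. Thus $Q_3=m+\omega_2$, $Q_2=m\omega_2+\omega_1$, $Q_1=m\omega_1+\omega_0$ and $Q_0=m\omega_0$. Moreover $\Pi_5=0$, and
\begin{equation}\label{Pi}
\begin{gathered}
\Pi_4=\rho^2+Q_2-Q_3^2,\qquad\Pi_3=\rho^2Q_3-Q_3Q_2+Q_1,\qquad\Pi_2=\rho^2Q_2-Q_3Q_1+Q_0,\\
\Pi_1=\rho^2Q_1-Q_3Q_0,\qquad\Pi_0=\rho^2Q_0.
\end{gathered}
\end{equation}
We work with $m$ large, $\rho\ge m^3$, and $(w_0,w_+)$ near a point where $\omega_1>0$. Put
$$\varepsilon=1/m,\qquad\delta=m^2/\rho^2,\qquad\eta=e^{-m}.$$
Define $\lambda=\Pi_1/\Pi_4$. Then $\lambda=m\ell$, where
$$\ell=\frac{\omega_1+\varepsilon\omega_0-\varepsilon\delta(1+\varepsilon\omega_2)\omega_0}{1+\delta\big(\varepsilon\omega_2+\varepsilon^2\omega_1-(1+\varepsilon\omega_2)^2\big)}.$$
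The condition $\Pi_2=0$, divided by $m\rho^2$, reads
\begin{equation}\label{eq1}
\omega_2+\varepsilon\omega_1+\varepsilon\delta\big(\varepsilon\omega_0-(1+\varepsilon\omega_2)(\omega_1+\varepsilon\omega_0)\big)=0.
\end{equation}
Set
$$\theta(z)=\frac{z^3}{z^3+\lambda}=\frac{\varepsilon z^3}{\ell+\varepsilon z^3},\qquad\theta_*=\theta(-m)=\frac1{1-\varepsilon^2\ell}.$$
For $p=e_2$, equation \eqref{exp} becomes
\begin{equation}\label{E}
e^z=E(z),\qquad E(z)=q_2z+s_2z^2-\kappa(q_1z+s_1z^2)\theta(z).
\end{equation}
The traces $q_2,s_2,q_1,s_1$ correspond, up to nonzero factors, to the coefficients of
$$f_1=z,\qquad f_2=z^2,\qquad f_3=mz\theta,\qquad f_4=mz^2\theta.$$
Let $f_i,f_j$, with $i<j$, correspond to the two free right traces. For $\gamma\in\R$ we take
$$E=\gamma f_{ij}+\frac{e^{-m}}{f_j(-m)}f_j,\qquad f_{ij}=f_i-\frac{f_i(-m)}{f_j(-m)}f_j.$$
Then $E(-m)=e^{-m}$. The factor $e^{-m}/f_j(-m)$ equals $\eta\varepsilon^2$, $-\eta\varepsilon^2/\theta_*$ and $\eta\varepsilon^3/\theta_*$ for $j=2,3,4$, respectively. The functions $f_{ij}$ are listed below. The last three columns are used in Steps 2 and 4.
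$$
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|c|c|c}
\CC&(i,j)&f_{ij}(z)&f^0(z)&k&f_{ij}(z_*)\sim\\ \hline
\{h_0,h_1,h_2\}&(1,2)&z+\varepsilon z^2&z&1&\varepsilon z_*^2\\
\{h_0,h_2,g_2\}&(1,3)&z(1-\theta/\theta_*)&z&1&\omega_1\varepsilon^2z_*\\
\{h_0,h_1,g_2\}&(1,4)&z+\varepsilon z^2\theta/\theta_*&z&1&\varepsilon z_*^2\\
\{h_0,h_2,g_1\}&(2,3)&z^2+mz\theta/\theta_*&z^2+z^4/\omega_1&1&z_*^2\\
\{h_0,h_1,g_1\}&(2,4)&z^2(1-\theta/\theta_*)&z^2&2&\omega_1\varepsilon^2z_*^2\\
\{h_0,g_1,g_2\}&(3,4)&(mz+z^2)\theta&z^4/\omega_1&4&z_*^2
\end{array}
$$
We first solve \eqref{eq1} together with
\begin{equation}\label{eq2}
e^{w_0}=E(w_0),\qquad e^{w_+}=E(w_+).
\end{equation}
These are four real equations for $(w_0,w_+,\gamma)\in\R\times\C\times\R$. Since $m\theta(z)=z^3/(\ell+\varepsilon z^3)$, they depend smoothly on $(\varepsilon,\delta,\eta)$, regarded as independent parameters near $0\in\R^3$.

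\smallskip
\noindent\textbf{Step 2: The limit equations.} At $\varepsilon=\delta=\eta=0$ we have $\ell=\omega_1$ and $E=\gamma f^0$, with $f^0$ as in the table. Equation \eqref{eq1} becomes $\omega_2=0$. When $\omega_2=0$, each $w\in\{w_0,w_\pm\}$ satisfies $w^2+w^4/\omega_1=-\omega_0w/\omega_1$. So in all six cases, on the hyperplane $\omega_2=0$, equations \eqref{eq2} take the form
\begin{equation}\label{scalar}
e^w=\gamma'w^k,\qquad w\in\{w_0,w_\pm\},
\end{equation}
where $\gamma'$ is $\gamma$, $-\gamma\omega_0/\omega_1$ or $\gamma/\omega_1$. For $k=1,2$ these are the equations that define the scalar critical sets of \cite{GlGu,CRZ}. We solve them by a parametrization of the kind used for $k=1$ in \cite{GlGu,Ng}.

For $\xi\ge1$ let
$$w_0=-2\xi,\qquad w_\pm=\xi\pm i\zeta,\qquad\zeta=\xi\sqrt{4e^{6\xi/k}-1}.$$
Then $\omega_2=0$ and $|w_+|=2\xi e^{3\xi/k}$, so $|e^ww^{-k}|$ is the same at the three points. The continuous function $\zeta-k(\arg w_+-\pi)$ tends to $+\infty$ with $\xi$. Fix a value $\xi\geq1$ at which it belongs to $2\pi\Z$. Then \eqref{scalar} holds with a real $\gamma'\ne0$. At this solution,
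$$\omega_1=|w_+|^2-4\xi^2=:r_*>0,\qquad\omega_0=2\xi|w_+|^2>0,\qquad\gamma\ne0.$$

\smallskip
\noindent\textbf{Step 3: The bounded roots.} This solution is nondegenerate. A vector in the kernel of the Jacobian satisfies $\dot w_0+\dot w_++\dot w_-=0$. It is therefore tangent to $\{\omega_2=0\}$, and we may differentiate \eqref{scalar} to obtain $\dot w=\frac w{w-k}\,\dot\gamma'/\gamma'$. Since $|w_+|^2>4\xi^2\ge k\xi$,
$$\sum_{w\in\{w_0,w_\pm\}}\frac w{w-k}=\frac{2\xi}{2\xi+k}+2\,\frac{|w_+|^2-k\xi}{|w_+-k|^2}>0.$$
Hence $\dot\gamma'=0$, and the vector is zero.

By the implicit function theorem, \eqref{eq1} and \eqref{eq2} have a solution for all large $m$ and all $\rho\ge m^3$. It is continuous in $(m,\rho)$ and tends to the solution of Step 2 as $m\to\infty$. This limit, and those below, are uniform in $\rho\ge m^3$.

\smallskip
\noindent\textbf{Step 4: The two large roots.} The remaining roots of $\Pi$ are $z_*$ and $\bar z_*$, where
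$$z_*=\tfrac12Q_3+i\sqrt{\rho^2-\tfrac14Q_3^2}=\tfrac m2+i\rho+o(1).$$
We have $m/|z_*|\to0$ and $\theta(z_*)=1+O(m^{-8})$, so that $1-\theta(z_*)/\theta_*=\varepsilon^2\ell+O(m^{-8})$. This gives the last column of the table. The second term of $E(z_*)$ is $O(\eta\varepsilon^2\rho^2)$ for $j=2,4$ and $O(\eta\varepsilon\rho)$ for $j=3$. In each case it is $o(|f_{ij}(z_*)|)$. Hence there are constants $C_0>0$, $\vartheta\in\R$, $\nu\in\{0,1,2\}$ and $d\in\{1,2\}$ such that
$$e^{-z_*}E(z_*)=C_0\,m^{-\nu}\rho^d\,e^{-m/2}e^{i(\vartheta-\rho)}(1+o(1)).$$
For large integers $n$, let $\rho_n=\vartheta+2\pi n$, and define $m_n>0$ by $m_n^\nu e^{m_n/2}=C_0\rho_n^d$. Then $m_n\to\infty$ and $m_n=O(\log n)$. For $\tau=\tau_1+i\tau_2$ in the closed unit disc, take $(m,\rho)=(m_n+2\tau_1,\rho_n+\tau_2)$. For large $n$ this pair satisfies $\rho\ge m^3$, and
$$e^{-z_*}E(z_*)=\exp\big(-\tau+\mathcal R_n(\tau)\big),$$
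where $\mathcal R_n$ is continuous and tends to zero uniformly. By Brouwer's theorem, $\mathcal R_n$ has a fixed point in the disc for large $n$. For the corresponding $(m,\rho)$ we have $e^{z_*}=E(z_*)$. Since $E$ has real coefficients, $e^z=E(z)$ now holds at all six roots of $\Pi$. These roots are distinct.

\smallskip
\noindent\textbf{Step 5: The coefficients.} Along this sequence, \eqref{Pi} and \eqref{recover} give
$$\lambda\sim mr_*,\qquad\sigma\sim\frac{\rho^2}{r_*},\qquad c\sim\frac{\omega_0}{mr_*},\qquad r\to r_*.$$
So for large $n$ we have $\Pi=\sigma P$ with $0<\kappa<1$ and $c,r>0$. Moreover $\kappa\to1$ and $c\to0$. Define $q,s$ by \eqref{E}. Lemma \ref{roots} gives an eigenfunction with $p=e_2$ and these right traces, and it is invisible for $\CC$.

Finally, in the first row of the table $E=q_2z+s_2z^2$. So \eqref{exp} also holds with $(p,q,s)$ replaced by $(e_1,q_2e_1,s_2e_1)$. For the same coefficients, this gives an eigenfunction that is invisible for $\{g_0,g_1,g_2\}$.
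\end{proof}

\subsection{Case C: Generic coefficients}

We now let the parameters range over
$$\mathcal O=\{(\kappa,c,r,\lambda)\in\C^4:\ \kappa(1-\kappa^2)\,c\,r\,\lambda\ne0\}.$$
Let $\Sigma_\CC\subset\mathcal O$ be the set where an invisible eigenfunction exists. Solve \eqref{ode} with $\Phi(0)=\Phi'(0)=0$ and $K\Phi''(0)=p$. The vector $K\Phi''(1)+R\Phi(1)$ and the observed traces are then given by a holomorphic matrix applied to $p$. The set $\Sigma_\CC$ is where this matrix has rank less than two, so it is an analytic subset of $\mathcal O$.

We use the following case of \cite[Theorem 3]{Ax}.

\begin{lemma}[Ax]\label{ax}
Let $y_1,\dots,y_k$ be holomorphic functions on a polydisc that are linearly independent over $\Q$ modulo constants. If their Jacobian matrix has generic rank $d$, then
$$\td_\C\C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})\ge k+d.$$
\end{lemma}

\begin{proposition}\label{propC}
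Let $\CC$ have $n\in\{2,3\}$ elements, at least two of which are right controls. Then $\dim_\C\Sigma_\CC\le3-n$.
\end{proposition}

\begin{proof}
Otherwise $\Sigma_\CC$ contains an embedded polydisc $\Delta$ of dimension $d=4-n\in\{1,2\}$. After shrinking $\Delta$, the roots $z_1,\dots,z_6$ of $P$, repeated according to multiplicity, are holomorphic on $\Delta$. We compute in the field of meromorphic functions on $\Delta$. Over this field the matrix above has a kernel vector $p\ne0$, and the associated traces satisfy $(q,s)\neq0$. By Lemma \ref{roots},
\begin{equation}\label{ND}
e^{z_j}D(z_j)=N(z_j),\qquad D(z)=\nn(z)\cdot p,\quad N(z)=\nn(z)\cdot(zq+z^2s).
\end{equation}
We need three consequences of \eqref{P}. First, $\sum z_j=0$, so $\prod e^{z_j}=1$. Second, neither $z$ nor $z^3+\lambda$ vanishes at a root. Third, roots with the same cube are equal, because $z_i^3=z_j^3$ implies $P(z_i)-P(z_j)=r(z_i-z_j)(z_j^3+\lambda)$.

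At each endpoint, one or two traces are free. After normalizing $p$ we may write
$$D=D_0+\alpha D_1,\qquad N=\gamma(N_0+\beta N_1),\qquad\gamma\ne0.$$
Here $D_0,D_1,N_0,N_1$ are among the polynomials $z^j\nn_i(z)$, so they vanish at no root. The parameter $\alpha$ (respectively $\beta$) is omitted if only one trace at $0$ (respectively at $1$) is free. Exactly $(6-n)-2=d$ of these two parameters are present.

Let $\F=\C(\kappa,z_1,\dots,z_6)$. By \eqref{recover}, $\kappa^2,c,r,\lambda$ are rational functions of the roots. Hence they lie in $\F$, and the map $\mathbf z=(z_1,\dots,z_6)$ has rank $d$ on $\Delta$. Let $k$ be the dimension of the $\Q$-span of the $z_j$ modulo constants, and let $k'=\td_\C\F$. Then $k'\le k$, and Lemma \ref{ax} gives
\begin{equation}\label{td}
\td_\F\F(e^{z_1},\dots,e^{z_6})\ge d+k-k'\ge d.
\end{equation}

Suppose that $D$ vanishes at a root, say $z_1$. Then so does $N$. This forces both $\alpha$ and $\beta$ to be present and to lie in $\F$; in particular $d=2$. As $D$ is a nonzero affine function of $z^3$, it vanishes at no root different from $z_1$. Thus $e^{z_j}\in\F(\gamma)$ whenever $z_j\ne z_1$, and $e^{z_1}$ is algebraic over $\F(\gamma)$ because $\prod e^{z_j}=1$. This contradicts \eqref{td}.

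So $D$ vanishes at no root, and \eqref{ND} takes the form
\begin{equation}\label{mob}
e^{z_j}=\gamma\,C_j\,\frac{1+\beta B_j}{1+\alpha A_j},\qquad A_j,B_j,C_j\in\F\setminus\{0\}.
\end{equation}
The product of these six identities shows that $\gamma$ is algebraic over $\F(\alpha,\beta)$. By \eqref{td}, it follows that $k'=k$ and that the parameters present are algebraically independent over $\F$.

The quotients $e^{z_1-z_j}$ cannot all lie in $\F$. If they did, so would their product $e^{6z_1}$, contrary to \eqref{td}. Hence, for one of the parameters present, the six coefficients attached to it in \eqref{mob} are not all equal. Say this parameter is $\beta$; the argument for $\alpha$ is the same. Then $J=\{j:B_j=B_1\}$ has between one and five elements. Define $w\in\Z^6$ by
$$w_j=6-|J|\quad(j\in J),\qquad w_j=-|J|\quad(j\notin J).$$

We claim that $\sum\nu_jw_j=0$ whenever $\nu\in\Q^6$ and $\sum\nu_jz_j$ is constant. Since $\sum z_j=\sum w_j=0$, we may assume that the $\nu_j$ are integers with sum zero. By \eqref{mob}, the product
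$$\prod_j\Big(C_j\,\frac{1+\beta B_j}{1+\alpha A_j}\Big)^{\nu_j}$$
is a nonzero constant. View it as a rational function of $\beta$ over $\F(\alpha)$. Its order at $\beta=-1/B_1$ is $\sum_{j\in J}\nu_j$, which must therefore vanish. This proves the claim.

The rational relations $\sum\nu_jz_j=\text{const}$ define an affine subspace of $\C^6$ of dimension $k$. It contains $\mathbf z(\Delta)$, whose Zariski closure has dimension $k'=k$, so it is this closure. Since $P$ has no quadratic term, the fourth elementary symmetric polynomial $\mathsf e_4$ vanishes on $\mathbf z(\Delta)$, and hence on the subspace. By the claim, the subspace contains a line with direction $w$. The leading coefficient of $\mathsf e_4$ along that line is $\mathsf e_4(w)$, so $\mathsf e_4(w)=0$. However,
$$\mathsf e_4(w)=-45,\ 144,\ 243,\ 144,\ -45\qquad\text{for }|J|=1,2,3,4,5.$$
This contradiction completes the proof.
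\end{proof}

\section{Exact Controllability}\label{sec4}

\subsection{Linear System}
By \eqref{dual} and the closed range theorem, the map from the controls of $\CC$ to $U(T)$, with $U_0=0$ and $f=0$, is onto $\X$ if and only if \eqref{obs} holds. Thus \eqref{obs} is equivalent to exact controllability. When it holds, this map has a bounded linear right inverse $\Psi$.

The configurations with fewer than two right controls are covered by the next result, which is proved in the Appendix.

\begin{proposition}\label{oneright}
Assume \eqref{coef}. If $\CC$ contains at most one right control, then every $L>0$ is a critical length for $\CC$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thmB} and of the linear parts of Theorems \ref{thmA} and \ref{thmC}]
The linear part of Theorem \ref{thmA} follows from Propositions \ref{reduction} and \ref{propA}. Theorem \ref{thmB} follows from Propositions \ref{reduction} and \ref{propB}, with $a_n=\kappa_n/\sqrt b$ and $L_n=\sqrt{r_n/r}$.

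In Theorem \ref{thmC} we may discard controls, so it suffices to consider the finitely many configurations of Proposition \ref{propC}. If \eqref{obs} fails, Proposition \ref{reduction} and \eqref{nonzero} show that $(a\sqrt b,c,rL^2,\lambda)\in\Sigma_\CC$ for some $\lambda$. For three controls, $\Sigma_\CC$ is countable, and this gives $\mathcal D$.

For two controls, $\Sigma_\CC$ is a countable union of points and embedded complex discs. Consider the holomorphic map $(\kappa^2,c)$ on one such disc. If it is not constant, one of its components is not constant, and the set where that component is real is a countable union of points and real analytic arcs. We let $\mathcal E$ be the set of all values in $\R^2$ taken by $(\kappa^2,c)$ on the sets $\Sigma_\CC$. On each of the arcs, the other component is real either everywhere or at countably many points. So $\mathcal E$ has the stated form. It does not depend on $r$, $L$ or $T$.
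\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorem \ref{thmA} provides universal triples. A configuration with at most two elements either falls under Proposition \ref{oneright} or is a pair of right controls. In the latter case it is contained in a triple of Theorem \ref{thmB}. In neither case is it universal.
\end{proof}

\subsection{Nonlinear System}

\begin{proof}[End of the proof of Theorems \ref{thmA} and \ref{thmC}]
We use the fixed point scheme of \cite{Ros,GPR}, with real-valued functions. System \eqref{kdv}--\eqref{inputs} is \eqref{lin} with $f=\mathcal N(U)$, where the components of $\mathcal N(U)$ are linear combinations of the products $U_i\partial_xU_j$. The embedding $H^1(0,L)\subset L^\infty(0,L)$ gives
$$\|\mathcal N(U)-\mathcal N(V)\|_{L^1(0,T;\X)}\le C(\|U\|_{X_T}+\|V\|_{X_T})\|U-V\|_{X_T}.$$
Let $\|U_0\|+\|U_T\|\le\delta$. For $U\in X_T$, let $\Gamma U$ be the solution of \eqref{lin} with source $\mathcal N(U)$ and controls
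$$\Psi\Big(U_T-S(T)U_0-\int_0^TS(T-t)\mathcal N(U)(t)\,dt\Big).$$
Then $(\Gamma U)(0)=U_0$ and $(\Gamma U)(T)=U_T$. By Proposition \ref{wp},
$$\|\Gamma U\|_{X_T}\le C_1\big(\delta+\|U\|_{X_T}^2\big),\qquad\|\Gamma U-\Gamma V\|_{X_T}\le C_1(\|U\|_{X_T}+\|V\|_{X_T})\|U-V\|_{X_T}.$$
If $8C_1^2\delta\le1$, then $\Gamma$ is a contraction of the closed ball of radius $2C_1\delta$ in $X_T$. Its fixed point solves \eqref{kdv}--\eqref{inputs} and joins $U_0$ to $U_T$.
\end{proof}

\section{Open Problems}\label{sec5}

\begin{open}
Of the twenty triples of controls, we have shown that five are universal and that eleven are not. Are the other four universal? The undecided cases are $\{g_0,h_1,g_2\}$ with $r<0$, the triples $\{h_1,g_1,g_2\}$ and $\{h_2,g_1,g_2\}$ with $r>0$, and $\{g_0,h_1,h_2\}$. By Theorem \ref{thmC}, each has at most countably many critical values of $(a^2b,c,rL^2)$ with $ar\neq0$.
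\end{open}

\begin{open}
Is the full system locally exactly controllable at the critical lengths of Theorem \ref{thmB}? For a related scalar problem, the answer can depend on the control time \cite{Ng}.
\end{open}

\appendix
\section{Proofs of the Auxiliary Results}

\begin{proof}[Proof of Lemma \ref{dtn}]
For a function $f$ on $(0,T)$ and $\re\lambda\ge1$, put $\tilde f(\lambda)=\int_0^Te^{-\lambda t}\,tf(t)\,dt$. Let $\Lambda f$ be the restriction to $(0,T)$ of the inverse Laplace transform, along $\re\lambda=1$, of $\lambda^{1/3}\tilde f(\lambda)$, with the principal cube root. Extension by zero is bounded on $H^{1/3}$, so $\Lambda:H^{1/3}(0,T)\to L^2(0,T)$ is bounded.

Let $\Phi_T\in D(A^*)$. The adjoint equation gives
$$\lambda M\tilde\Phi+(K\tilde\Phi''+R\tilde\Phi)'=M\hat\Phi-Te^{-\lambda T}M\Phi_T,\qquad\hat\Phi=\int_0^Te^{-\lambda t}\Phi\,dt.$$
Set $Z=\lambda^{1/3}\Omega$ and $W(x)=e^{-(L-x)Z}$. Since $\Omega$ is diagonalizable with positive eigenvalues, $|W(x)|\le C\exp(-c_0|\lambda|^{1/3}(L-x))$ for some $c_0>0$. Multiply the equation on the left by $Z^{-1}W$ and integrate by parts in $x$. Using \eqref{bc} and $Z^3K=\lambda M$, we obtain
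$$\tilde q-Z\tilde s=-Z^{-1}W(0)\tilde p-\int_0^LWR\tilde\Phi\,dx-Z^{-1}\int_0^LWM\hat\Phi\,dx+Te^{-\lambda T}Z^{-1}\int_0^LWM\Phi_T\,dx.$$
Since $\Phi_T$ is a bounded function, the last term is $e^{-\lambda T}$ times a holomorphic function that is $O(|\lambda|^{-2/3})$. This function belongs to the Hardy space $H^2$ of the half-plane $\re\lambda>1$. By the Paley--Wiener theorem, the inverse transform of the last term vanishes for $t<T$. Plancherel's theorem, applied to the other three terms, yields
$$\|tq-\Omega(\Lambda s_1,\Lambda s_2)\|_{L^2(0,T)}\le C\big(\|te^{-t}p\|_{H^{-1}(\R)}+\|\Phi\|_{L^2(0,T;\X)}\big),$$
where $p$ is extended by zero. By density this holds for all $\Phi_T\in\X$. Extension by zero is compact from $H^{-1/3}(0,T)$ to $H^{-1}(\R)$. In view of \eqref{hidden}, the right-hand side therefore has the form $\|\KK\Phi_T\|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{oneright}]
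For large $\lambda>0$, consider on $y\le0$ the equation
$$MF+KF'''+\lambda^{-2/3}RF'=0.$$
In the limit $\lambda=\infty$, its characteristic roots solve $z^3=-\mu$, where $\mu>0$ runs over the two eigenvalues of $K^{-1}M$. Counted with multiplicity, four of them have positive real part and two are negative. By continuity of the spectral projections, for large $\lambda$ there is a four-dimensional space of solutions satisfying
$$|(F,F',F'')(y)|\le Ce^{c_0y}\,|(F,F',F'')(0)|,\qquad y\le0,$$
with $C,c_0>0$ independent of $\lambda$.

Fix a smooth function $\chi$ that vanishes near $0$ and equals $1$ on $[L/2,L]$, and put $\Phi_\lambda(x)=\chi(x)F(\lambda^{1/3}(x-L))$. The boundary condition at $L$ in \eqref{bc} and the vanishing of the observed right trace, if there is one, impose at most three linear conditions on $F$. Choose $F$ in the space above satisfying them, with $|(F,F',F'')(0)|=1$. Then $\Phi_\lambda\in D(A^*)$, and all its observed traces vanish. By compactness, $\|F\|_{L^2(-1,0)}$ is bounded below uniformly in $\lambda$. Hence, for some $c_1>0$,
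$$\|\Phi_\lambda\|\ge c_1\lambda^{-1/6},\qquad\|(A^*+\lambda)\Phi_\lambda\|\le Ce^{-c_1\lambda^{1/3}}.$$

If $U$ solves \eqref{lin} with $U_0=0$, $f=0$ and controls in $\CC$, then $\frac d{dt}(U,\Phi_\lambda)=(U,A^*\Phi_\lambda)$. Therefore
$$(U(T),\Phi_\lambda)=\int_0^Te^{-\lambda(T-t)}\big(U(t),(A^*+\lambda)\Phi_\lambda\big)\,dt.$$
If the system were exactly controllable in time $T$, we could take $U(T)=\Phi_\lambda$ with $\|U\|_{X_T}\le C\|\Phi_\lambda\|$. This would give $\|\Phi_\lambda\|\le Ce^{-c_1\lambda^{1/3}}$, which is false for large $\lambda$.
\end{proof}

\end{document}
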